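# The Limits of Data Reduction for Learning Smallest Interpretable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a smallest decision set, decision list, decision tree, or binary decision diagram from Boolean data is fixed-parameter tractable. The parameters are the model size $s$ and the maximum number $\delta$ of features on which two examples of different classes disagree. We study when this result can be strengthened to a polynomial kernel for fixed $\delta$.

For decision sets, we select in polynomial time $O(s^{\lfloor\delta^2/4\rfloor+1})$ examples that preserve the answer. The exponent is optimal for every $\delta\ge2$: unconditionally for subsets of the examples, and for arbitrary compressions unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$. Under the same assumption, the other three model types have no polynomial kernel for any $\delta\ge19$. For these types we also give unconditional upper and lower bounds on how well polynomially many examples approximate the optimal size.

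## 1. Introduction

A symbolic classifier is easier to inspect when it is small, and so one would like to compute a smallest model that fits given data. Ordyniak, Paesani, Rychlicki, and Szeider [15] gave a common algorithmic framework for this NP-hard task. It covers decision sets (DSs), decision lists (DLs), decision trees (DTs), and binary decision diagrams (BDDs), and it yields fixed-parameter tractability for the parameter $s+\delta$. The framework repeatedly extends a partial model, and over its whole search it may use exponentially many examples as a guide.

In this paper, we ask how much of the data is really needed. Since the problems contain $\delta$-Hitting Set, the best one can expect is a reduction to $s^{f(\delta)}$ examples, for some function $f$. The analogy with Hitting Set suggests an exponent linear in $\delta$, and the common framework suggests that the four model types behave alike. We show that both suggestions are wrong.

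Our main result concerns decision sets. For them the optimal exponent is exactly

$$d(\delta)=\lfloor\delta^2/4\rfloor+1 .$$

It equals the Hitting Set exponent $\delta$ for $\delta\le3$ and then continues with $5,7,10,13,\dots$. The upper bound is a kernel that keeps a subset of the examples. The lower bound uses a decision set of size $O(m)$ to select one of roughly $m^{\delta^2/4}$ independent Hitting Set instances.

For the other three types, and sufficiently large constant $\delta$, no polynomial number of examples determines the optimal size. We can still select polynomially many examples so that any model of size $s$ for them yields a larger model for all the data. The required increase is at most a constant factor for BDDs, essentially quadratic for DLs, and a power $\Theta(\delta)$ for DTs. Table 1 gives the precise bounds.

| | upper bound | lower bound | polynomial kernel? |
|---|---|---|---|
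| DS | $s$ | $s$ | yes, with exponent $d(\delta)$ |
| DL | $s^2+(\delta+1)s$ | $s^{2-\varepsilon}$ for $\delta\ge\delta_0(\varepsilon)$ | no for $\delta\ge19$ |
| DT | $O(s^\delta)$ | $s^{\lfloor\delta/6\rfloor-\varepsilon}$ for $\delta\ge12$ | no for $\delta\ge19$ |
| BDD | $(\delta+2)s$ | $s+1$ for $\delta\ge14$ | no for $\delta\ge14$ |

*Table 1: The middle columns bound the worst-case optimal size for the full data when a best possible selection of $s^{O(1)}$ examples has a model of size $s$. These bounds are unconditional. The negative entries in the last column assume $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$.*

## 2. Related Work

*Parameterized Algorithms.* The parameter $\delta$ was introduced for decision trees by Ordyniak and Szeider [16]. Komusiewicz et al. [11] developed the witness technique that [15] extends to other model types. For Boolean data, [15] obtains the running times $O^*(\delta^s)$ for DSs, $O^*((\delta+s+1)^s)$ for DLs, $O^*((\delta(s+1))^s)$ for DTs, and $O^*(\delta^s2^{O(s^2)})$ for BDDs.

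*Kernelization.* The closest earlier work is by Gahlawat and Zehavi [8] and concerns decision trees. Under the usual assumption, they exclude a polynomial compression for the size problem when $\delta$ is unbounded, and for the depth problem when $\delta\le3$ and domains are unbounded. For constant $\delta$ they give a kernel that is polynomial in the domain size and the number of features. These results do not cover the parameter $s$ for Boolean data with fixed $\delta$, and we know of no earlier classification of this case.

The bound inherited from Hitting Set [3] only excludes exponents below $\delta$. Our subsets of examples are related to certificates in exact learning [10], and our approximate guarantees are in the spirit of lossy kernelization [14].

*Techniques.* We use sunflowers [6] to discard sets, as in [12], and the composition method of [2, 3, 4, 7]. Reading terms as color classes goes back to Pitt and Valiant [17]. Our use of three colors to select one of quadratically many pairs was inspired by Toft's dense critical graphs [18]. Selecting an instance along a path of a tree is familiar from Kratsch and Wahlström [13], and the alternating classes on our paths come from Beigel's ODD-MAX-BIT function [1]. Diagrams with one node per variable appear in the hardness proof of Glinskih and Riazanov [9].

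## 3. Preliminaries

We write $[n]=\{1,\dots,n\}$. Throughout, $\delta\ge1$ is fixed and $s\ge1$. Hidden constants and degrees of polynomials may depend on $\delta$.

*Classification Instances.* A classification instance (CI) $C=(E,F,\mu)$ consists of Boolean features $F$, examples $E$, and classes $\mu:E\to\{0,1\}$. We identify an example with the set of features on which it has value 1. Examples of class $c$ are *$c$-examples*; they are *positive* if $c=1$ and *negative* if $c=0$. We let $\delta(C)$ be the maximum of $|e\,\triangle\,e'|$ over examples of different classes.

A *subinstance* is obtained by deleting examples. *Flipping* a feature complements its value in every example.

*Decision Sets and Lists.* A *term* is a pair $(A,B)$ of disjoint feature sets, its positive and negative literals. It *applies* to $e$ if $A\subseteq e$ and $B\cap e=\emptyset$.

A DS consists of a set of terms and a default class. It outputs the default class exactly if no term applies. Its size is the number of literals plus one.

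A DL is a sequence of *rules*, each consisting of a term and a class. The first applicable rule gives the output, which is undefined if there is no such rule. Its size is the number of literals plus the number of rules.

*Decision Trees and Diagrams.* In a DT or BDD, each inner node tests a feature and has a 0-arc and a 1-arc. A DT is a rooted tree whose leaves carry classes, and its size is the number of leaves. A BDD is acyclic with a source and two sinks $t_0,t_1$, and its size is the number of nodes. We allow both arcs of a node to have the same head, which does not affect the minimum size.

*Considered Problems.* A model is a *model for $C$* if it classifies all examples correctly. We write $\mathrm{opt}_\Gamma(C)$ for the minimum size of such a model of type $\Gamma$. Flipping changes neither this value nor $\delta(C)$. Following [15], $\Gamma$-MMS is the problem of finding a model of size at most $s$. We call $(C,s)$ a *yes-instance* if one exists and a *no-instance* otherwise.

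A *compression of size $g(s)$* maps $(C,s)$ in polynomial time to an equivalent instance of some fixed problem with at most $g(s)$ bits. It is a *kernel* if the target problem is the original one.

We write $F(M)$ for the set of features used by a model $M$. It has at most as many elements as the size of $M$. Setting features to constants gives a *restriction* of $M$: we delete falsified terms or rules and satisfied literals, or we bypass nodes and delete inner nodes that become unreachable. A restriction is never larger than $M$.

## 4. General Tools

This section contains the arguments that are shared by several model types. We first show how to select examples, and then construct instances on which every small selection is misleading.

### 4.1. Selecting Examples

Let $C$ be a CI with $\delta(C)\le\delta$. We assume that both classes occur, since otherwise a single example and a constant model suffice.

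**Lemma 1.** *After flipping some features, one can find in polynomial time a set $K$ of at most $\delta(\delta+1)$ features and integers $a,b\ge0$ with $a+b\le\delta$ such that positive examples have at most $a$, and negative examples at most $b$, features outside $K$.*

*Proof.* Flip features so that $\emptyset$ is a negative example. Every positive example then has at most $\delta$ features. Let $K$ initially be any positive example. Let $a$ and $b$ always denote the maximum number of features outside $K$ in a positive and in a negative example, respectively. Initially $a,b\le\delta$.

While $a+b>\delta$, take a positive example $p$ with $|p\setminus K|=a$. Every negative example $e$ with $|e\setminus K|=b$ meets $p\setminus K$, since otherwise $|p\,\triangle\,e|\ge a+b$. Adding $p$ to $K$ therefore decreases $b$. This happens at most $\delta$ times. □

Fix $K,a,b$ as in Lemma 1. Every example now has $O(1)$ features. The *rank* of a feature set $A$ is $\mathrm{rk}(A)=|A\setminus K|$.

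**Lemma 2.** *Given $A\subseteq F$ and $c\in\{0,1\}$, one can compute in polynomial time a set $R_c(A)$ of $c$-examples containing $A$ with the following property. If a set $B$ of at most $s$ features is disjoint from $e\setminus A$ for some $c$-example $e\supseteq A$, then it is disjoint from $e'\setminus A$ for some $e'\in R_c(A)$. Moreover,*
$$|R_1(A)|=O(s^{a-\mathrm{rk}(A)})\quad\text{and}\quad|R_0(A)|=O(s^{b-\mathrm{rk}(A)}).$$

*Proof.* Let $r$ be the stated exponent. If $r<0$, no $c$-example contains $A$. Otherwise, group the $c$-examples $e\supseteq A$ by $e\cap K$. Within a group, the sets $e\setminus(A\cup K)$ are distinct and have at most $r$ elements.

While a group has more than $(r+1)\,r!\,(s+1)^r$ members, the Sunflower Lemma [6] finds in polynomial time $s+2$ of these sets whose pairwise intersections all coincide. Discard one of the corresponding examples. A set $B$ of size at most $s$ that avoids the discarded set avoids the common intersection. Hence it also avoids one of the other $s+1$ sets. □

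Applying Lemma 2 repeatedly gives a statement that holds for all four model types.

**Lemma 3.** *One can compute in polynomial time a subinstance $C^*$ with $s^{O(1)}$ examples that has the following property. Every model $M$ for $C^*$ of size at most $s$ has restrictions $M_0,\dots,M_{2\delta}$ and pairwise disjoint sets $\Lambda_0,\dots,\Lambda_{2\delta}\subseteq F(M)\setminus K$ such that $M_i$ correctly classifies every example of $C$ that is disjoint from $\Lambda_i$.*

*Proof.* Let $F_0=K$. For $i=0,\dots,2\delta$, let $E_i$ be the union of the sets $R_{\mu(e)}(e\cap F_i)$ over all $e\in E$. Obtain $F_{i+1}$ from $F_i$ by adding all features contained in examples of $E_i$. There are $O((|F_i|+1)^\delta)$ different sets $e\cap F_i$, so by induction all $E_i$ and $F_i$ have size $s^{O(1)}$. Let $C^*$ consist of $E_0\cup\dots\cup E_{2\delta}$.

Given $M$, obtain $M_i$ by setting all features outside $F_i$ to 0, and let $\Lambda_i=F(M)\cap(F_{i+1}\setminus F_i)$. Suppose that $e\cap\Lambda_i=\emptyset$, and put $A=e\cap F_i$. The set $B=F(M)\cap F_{i+1}$ is disjoint from $e\setminus A$. It is therefore disjoint from $e'\setminus A$ for some $e'\in R_{\mu(e)}(A)$. Since $e'\subseteq F_{i+1}$, no feature of $e'\setminus A$ occurs in $M$. Hence $M_i(e)=M(A)=M(e')=\mu(e)$. □

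**Theorem 4.** *If the subinstance $C^*$ of Lemma 3 has a model of type $\Gamma$ and size at most $s$, then $C$ is classified correctly by the majority of $2\delta+1$ models of type $\Gamma$, not necessarily distinct, each of size at most $s$. Moreover,*
$$\mathrm{opt}_\Gamma(C)\le\begin{cases}(\delta+2)s&\text{if }\Gamma=\mathrm{BDD},\\ s^2+(\delta+1)s&\text{if }\Gamma=\mathrm{DL},\\ O(s^\delta)&\text{if }\Gamma=\mathrm{DT}.\end{cases}$$

*Proof.* An example meets at most $\delta$ of the sets $\Lambda_i$, so the majority of the $M_i$ is correct. It is also correct to output $M_i(e)$ for the least $i\le\delta$ with $e\cap\Lambda_i=\emptyset$.

A BDD finds this $i$ with at most $s$ nodes and then enters a copy of $M_i$. A DL lists the rules of $M_0,\dots,M_\delta$ in this order, with $\Lambda_i$ added as negative literals to every rule of $M_i$. This adds at most $s\sum_i|\Lambda_i|\le s^2$ literals.

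Finally, the class of $e$ is determined by $e\cap F(M)$, and there are $O(s^\delta)$ such sets. A DT that splits until it has separated these sets has one leaf for each. □

### 4.2. Tree Instances

Let $C_0$ be a nonempty CI, whose examples we call *contexts*. Let $k,w\ge1$, and let $L\ge2$ be even with $2^L>k$. Take a complete binary tree with $2^L$ leaves, and give each node a *block* of $w$ new features. Nodes at even depth have class 1 and nodes at odd depth have class 0. In particular, the root and the leaves have class 1.

For each leaf $\lambda$ we define a classifier $M_\lambda$ on the sets $\gamma\cup T$, where $\gamma$ is a context and $T$ is a set of block features. It outputs the class of the deepest node on the path from the root to $\lambda$ whose block meets $T$. If there is no such node, it outputs the class of $\gamma$.

The CI $\mathcal T(C_0,k,w,L)$ is formed from the sets $\gamma\cup T$ with $|T|\le3k+2$. Such a set is

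- a positive example if every $M_\lambda$ outputs 1,
- a negative example if $M_\lambda$ outputs 1 for at most $k$ leaves $\lambda$,
- not an example otherwise.

Every context is thus an example with its original class.

**Lemma 5.** *The CI $\mathcal T(C_0,k,w,L)$ has the following properties.*

1. *Each $M_\lambda$ is computed by a DL of size $2w(L+1)+\mathrm{opt}_{\rm DL}(C_0)$ and by a DT of size $w(L+1)+\mathrm{opt}_{\rm DT}(C_0)$.*
2. *Every subinstance with fewer than $2^L/k$ examples is classified correctly by some $M_\lambda$.*
3. *Let $A,B$ be disjoint sets of block features such that $|A|\le k$ and $B$ contains no complete block. For every context $\gamma$ and class $c$, there is a $c$-example $\gamma\cup T$ with $A\subseteq T$ and $T\cap B=\emptyset$.*

*Proof.* For (1), test the features on the path one at a time, starting at the leaf, and then classify the context. For (2), note that each example is misclassified for at most $k$ leaves.

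For (3), mark the root if $c=1$, and mark both its children if $c=0$. Also mark both children of every inner node of class $1-c$ whose block meets $A$. Obtain $T$ from $A$ by adding one feature outside $B$ from each marked block. Then $|T|\le3k+2$, all marked nodes have class $c$, and every root-to-leaf path contains a marked node.

Suppose that $M_\lambda(\gamma\cup T)=1-c$. The node that determines this output is unmarked, so its block meets $A$. It cannot be an inner node, because its child on the path would then be marked. It is therefore $\lambda$ itself. This requires $c=0$ and happens for at most $k$ leaves. □

## 5. Decision Sets

### 5.1. The Kernel

We keep the notation of Section 4.1 and let $V(A)$ be the union of the examples in $R_0(A)$. Algorithm 1 handles DSs with default class 0. It explores a family of feature sets that we call *cores*.

> **Algorithm 1:** Selecting examples for decision sets with default class 0.
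>
> Initially, $\emptyset$ is the only core. Process each core $X$ once, as follows.
>
> 1. If $X$ is a positive example, let $P(X)=\{X\}$. Otherwise, greedily collect in $P(X)$ positive examples that contain $X$ and are pairwise disjoint outside $X$. Stop when there are $s+1$ of them or no further one can be added.
> 2. Call $X$ *heavy* if it is a positive example or $|P(X)|=s+1$, and *light* otherwise.
> 3. If $X$ is light, let $Z(X)$ be the union of the examples in $P(X)$.
> 4. If $X$ is heavy, keep the examples in $P(X)$ and in $R_0(A)$ for every $A\subseteq X$. Let $Z(X)=\bigcup_{A\subseteq X}V(A)$.
> 5. For each $v\in Z(X)\setminus X$, make $X\cup\{v\}$ a core if it is contained in a positive example.

Every core is a subset of an example, so the algorithm runs in polynomial time.

**Lemma 6.** *Every DS with default class 0 and size at most $s$ for the kept examples can be turned into a DS for $C$ by deleting terms and literals.*

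*Proof.* Let $M$ be such a DS. Retain only the terms $(A,B)$ for which $A$ is contained in a heavy core, and replace each of them by $(A,B\cap V(A))$.

Suppose that a resulting term applies to a negative example of $C$. By Lemma 2 it applies to some $e'\in R_0(A)$. Since $e'\subseteq V(A)$, the original term also applies to $e'$. This is impossible, because $e'$ was kept.

Now let $p$ be a positive example of $C$, and let $X$ be an inclusion-maximal core contained in $p$. If $X$ were light, the maximality of $P(X)$ would give a feature of $Z(X)$ in $p\setminus X$, and hence a larger core inside $p$. So $X$ is heavy.

Consequently, for some $p'\in P(X)$ the set $p'\setminus X$ avoids $F(M)$. Some term $(A,B)$ of $M$ applies to $p'$, and it satisfies $A\subseteq X$ and $B\cap X=\emptyset$. A feature $v\in p\cap B\cap V(A)$ would again give a larger core $X\cup\{v\}$ inside $p$. Therefore $(A,B\cap V(A))$ applies to $p$. □

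Multiplying the number of cores by the number of examples kept per core would give too large an exponent. The saving comes from the fact that many cores share the same subsets $A$.

**Lemma 7.** *Algorithm 1 keeps $O(s^{d(\delta)})$ examples.*

*Proof.* Put $b'=\max\{b,1\}$. Step 5 adds one of $O(1)$ features of $K$ or one of $O(s^{b'})$ other features. Hence there are $O(s^{ib'})$ cores of rank $i$, and no core has rank above $a$.

A core of rank below $a$ contributes at most $s+1$ positive examples. A core of rank $a$ is contained in only $O(1)$ positive examples. We thus keep $O(s^{ab'})$ positive examples, and $ab'\le\max\{\delta,\lfloor\delta^2/4\rfloor\}\le d(\delta)$.

If $b=0$, there are only $O(1)$ negative examples. So assume $b\ge1$ and define
$$\varphi(i)=\max\{i(b-1),\,(i-1)b\}.$$
Then $\varphi(0)=0$ and $\varphi(i)\ge\varphi(i-1)+b-1$.

We claim that $O(s^{\varphi(i)+j})$ sets of rank $j$ are contained in cores of rank $i$. We use induction on the cardinality of the core, which is bounded by a constant. The claim is clear for the empty core. Let $A\subseteq X\cup\{v\}$ have rank $j$, where the core $X\cup\{v\}$ has rank $i$ and was created from $X$.

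The sets $A$ with $v\notin A$ or $v\in K$ are covered, up to a constant factor, by the induction hypothesis for $A\setminus\{v\}\subseteq X$. In the remaining cases $j\ge1$ and $\mathrm{rk}(X)=i-1$.

- Suppose that $X$ is light. There are $O(s^{(i-1)b})$ choices for $X$, then $O(s)$ for $v$, and then $O(1)$ for $A$. The total exponent is $(i-1)b+1\le\varphi(i)+j$.
- Suppose that $X$ is heavy. Then $v\in V(A')$ for some $A'\subseteq X$. Let $A''=(A\setminus\{v\})\cup A'\subseteq X$ have rank $z$, so that $\mathrm{rk}(A')\ge z-j+1$. By induction, there are $O(s^{\varphi(i-1)+z})$ choices for $A''$. Each leaves $O(1)$ choices for $A'$ and $A\setminus\{v\}$, and then $O(s^{b-z+j-1})$ choices for $v$. The total exponent is at most $\varphi(i-1)+b-1+j\le\varphi(i)+j$.

This proves the claim. A set $A$ of rank $j$ contributes $O(s^{b-j})$ negative examples, so we keep $O(s^{\varphi(a)+b})$ of them. Finally, $a+b\le\delta$ gives
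$$\varphi(a)+b=\max\{(a+1)(b-1)+1,\ ab\}\le d(\delta).\qquad\square$$

To cover default class 1, we run Algorithm 1 again with the two classes exchanged, and keep the examples of both runs. Features that occur in no kept example can be deleted, and each example can be stored as a list of $O(1)$ features. Lemmas 6 and 7 therefore give our upper bound.

**Theorem 8.** *Given $(C,s)$ with $\delta(C)\le\delta$, one can compute in polynomial time a subinstance with $O(s^{d(\delta)})$ examples that has a DS of size at most $s$ if and only if $C$ does. In particular, DS-MMS on such instances has a kernel of $O(s^{d(\delta)}\log s)$ bits.*

### 5.2. A Matching Construction

Let $\delta\ge4$, and choose $r\in\{2,3\}$ of the same parity as $\delta$. In this subsection we set
$$a=(\delta-r)/2\ge1,\qquad b=a+r\ge3,\qquad k=3a.$$
Then $a+b=\delta$ and $ab+r=d(\delta)$.

Let $m$ be sufficiently large and $Y=[m]^b$. Our instance will force $k$ terms to select an index $x=(x_1,\dots,x_a)\in Y^a$, and one further term to solve the Hitting Set instance with that index. The selection is made by a graph coloring.

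We use the $k$ colors $(i,j)\in[a]\times[3]$. For each color $(i,j)$, each $h\in[b]\setminus\{j\}$, and each $v\in[m]$, we introduce a vertex $\sigma^{i,j}_{h,v}$. For $y\in Y$, let
$$\Sigma_{i,j}(y)=\{\sigma^{i,j}_{h,y_h}: h\in[b]\setminus\{j\}\}.$$
This set has $b-1$ elements and determines all coordinates of $y$ except the $j$-th.

**Lemma 9.** *One can construct in polynomial time a graph $G$ with $O(m)$ vertices, including all $\sigma^{i,j}_{h,v}$ and a $k$-clique that names the colors, such that:*

1. *The vertices of $G$ are partitioned into $Q\ge2$ cliques of size $k$.*
2. *For every proper $k$-coloring, there is an $x\in Y^a$ such that, for all $i,j$, all vertices of $\Sigma_{i,j}(x_i)$ have color $(i,j)$.*
3. *For every $x\in Y^a$, there is a proper $k$-coloring in which every monochromatic set $\Sigma_{i,j}(y)$ equals $\Sigma_{i,j}(x_i)$ and has color $(i,j)$.*

*Proof.* Edges to the naming clique restrict a vertex to any desired list of colors. We treat each $i$ separately, use only the colors $(i,1),(i,2),(i,3)$, and call them $1,2,3$.

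We first show how to forbid exactly one pair of colors $(\alpha,\beta)$ on two vertices $g,g'$. Choose a sequence $\alpha=c_0,\dots,c_p=\beta$ with $p\in\{2,3\}$ in which any three consecutive colors are distinct. Join $g$ to $g'$ by a path whose inner vertices have the lists $\{c_0,c_1\},\dots,\{c_{p-1},c_p\}$.

If $g$ has color $\alpha$, the inner vertices are forced to $c_1,\dots,c_p$, which excludes exactly the color $\beta$ at $g'$. Otherwise, the first $p-1$ inner vertices can take $c_0,\dots,c_{p-2}$. This leaves two colors for the last one, so $g'$ is unconstrained.

To forbid a triple $(\alpha_1,\alpha_2,\alpha_3)$ on $g_1,g_2,g_3$, add a vertex $g$ with list $\{1,2,3\}$ and forbid $(\ell,\alpha_\ell)$ on $g,g_\ell$ for $\ell=1,2,3$.

For each $j$, choose *default colors* $c(j,h)\in[3]\setminus\{j\}$ for $h\in[b]\setminus\{j\}$ that are not all equal. This is possible since $b\ge3$. Give $\sigma^{i,j}_{h,v}$ the list $\{j,c(j,h)\}$.

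For each $h\in[b]$, add vertices $g_0,\dots,g_m$, where $g_0$ has list $\{1\}$, $g_m$ has list $\{2\}$, and the others have list $\{1,2\}$. For all $v\in[m]$ and $j\ne h$, forbid $(1,2,c(j,h))$ on $g_{v-1},g_v,\sigma^{i,j}_{h,v}$.

In every proper coloring, some pair $g_{v-1},g_v$ has the colors $1,2$. Taking this $v$ as the $h$-th coordinate of $x_i$ proves (2).

For (3), let the colors of $g_0,\dots,g_m$ change only at the $h$-th coordinate of $x_i$. Give $\sigma^{i,j}_{h,v}$ color $j$ if $v$ is this coordinate, and its default color otherwise. No forbidden triple occurs, so the coloring extends to the auxiliary vertices. As the default colors are not all equal, $\Sigma_{i,j}(y)$ is monochromatic only if all its vertices have color $j$.

Finally, we obtain (1) by completing every vertex to a $k$-clique with $k-1$ new vertices. □

**Lemma 10.** *Let $H_x$, for $x\in Y^a$, be $r$-uniform hypergraphs on a set $U$ of at most $m$ vertices, and let $\kappa\le m$. One can construct in polynomial time a CI $C$ with $\delta(C)\le\delta$ and an integer $s=\Theta(m)$ such that $\mathrm{opt}_{\rm DS}(C)\le s$ if and only if some $H_x$ has a hitting set of size at most $\kappa$. Each edge of each $H_x$ corresponds to its own example, and the rest of the construction does not depend on the edges.*

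*Proof.* Take $G$ from Lemma 9. Let $\eta=3$ if $a=1$ and $\eta=0$ otherwise. Put
$$t=k\big((k-1)Q+m\big)+a+\eta+\kappa.$$
Let $W\supseteq U$ have $t+1$ elements, and let $s=k|W|+t+1$.

The features are the vertices of $G$, the elements of $W$, and new features $u_{i,y}$ for $i\in[a]$ and $y\in Y$. The positive examples are $\{g\}$ for every $g\in V(G)$, and
$$p_x=\{u_{1,x_1},\dots,u_{a,x_a}\}\qquad\text{for every }x\in Y^a.$$
The negative examples are:

- (N1) the edges of $G$;
- (N2) $\Sigma_{i,j}(y)\cup\{u_{i,y}\}$, for all $i,j,y$;
- (N3) $A\cup\{v\}$, where $v\in W$ and $A$ is a singleton $\{g\}\subseteq V(G)$ or a proper, possibly empty, subset of some $p_x$;
- (N4) $p_x\cup I$, for every $x$ and every edge $I$ of $H_x$.

Positive examples have at most $a$ features and negative examples at most $b$. Hence $\delta(C)\le\delta$.

*From a hitting set to a DS.* Suppose that $H_x$ has a hitting set $B\subseteq U$ of size at most $\kappa$. Take the coloring from Lemma 9(3). For each color $(i,j)$, form the term $(\emptyset,B_{i,j})$, where $B_{i,j}$ consists of

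- the set $W$,
- the $(k-1)Q$ vertices of other colors, and
- the $m$ features $u_{i,y}$ with $\Sigma_{i,j}(y)=\Sigma_{i,j}(x_i)$.

These terms apply to no negative example. Indeed, $B_{i,j}$ meets (N1) because the coloring is proper, (N2) by Lemma 9(3), and (N3) and (N4) in $W$.

Each $\{g\}$ is covered by the term of its color. If $x'\ne x$, then some $x'_i$ differs from $x_i$ in some coordinate $h$. The term of color $(i,j)$ then covers $p_{x'}$ for any $j\ne h$.

It remains to cover $p_x$, for which we add the term $(p_x,B)$. The negative examples containing $p_x$ are those of (N4) for $H_x$ and, if $a=1$, three examples of (N2). In the latter case we add to $B$ one vertex from each $\Sigma_{1,j}(x_1)$. With default class 0, we obtain a DS for $C$ of size at most $s$.

*From a DS to a hitting set.* Let $M$ be a DS for $C$ of size at most $s$. We first exclude default class 1. In that case the terms must cover the $m^b$ examples $\Sigma_{1,1}(y)\cup\{u_{1,y}\}$ and no positive example. Let $(A,B)$ cover one of them.

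We have $A\ne\emptyset$, since $B$ cannot meet all $m^b>s$ disjoint positive examples $p_{(y,\dots,y)}$. Also, $A$ is not a single vertex $g$, since the term would then apply to $\{g\}$. Hence $A$ determines at least two coordinates of $y$, and the term covers at most $m^{b-2}$ of these examples. This requires $m^2>s$ nonempty terms, a contradiction.

So the default class is 0, and we may assume that every term applies to a positive example. Call a term $(A,B)$ *long* if $A$ is not one of the sets $p_x$. By (N3), every long term has $W\subseteq B$. Since $M$ has fewer than $(k+1)|W|$ literals, there are at most $k$ long terms.

Only long terms apply to the examples $\{g\}$. A term that applies to two such examples $\{g\}$ and $\{g'\}$ has $A=\emptyset$ and also applies to $\{g,g'\}$. Thus $g$ and $g'$ are nonadjacent.

It follows that there are exactly $k$ long terms and that they cover the vertices of each of the $Q$ cliques bijectively. They therefore define a proper $k$-coloring of $G$. Since $Q\ge2$, each long term has $A=\emptyset$, and so it has all $(k-1)Q$ vertices of other colors as negative literals.

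Take $x$ from Lemma 9(2). By (N2), the term of color $(i,j)$ also has as negative literals the $m$ features $u_{i,y}$ with $\Sigma_{i,j}(y)=\Sigma_{i,j}(x_i)$. One of these is $u_{i,x_i}$, so no long term applies to $p_x$.

Thus $M$ has a further term $(p_x,B)$, and the remaining budget gives $|B|\le\eta+\kappa$. If $a=1$, then $B$ meets the three disjoint sets $\Sigma_{1,j}(x_1)$. In either case $|B\cap U|\le\kappa$, and $B\cap U$ is a hitting set of $H_x$ by (N4). □

**Theorem 11.** *For every $\delta\ge1$ and infinitely many $s$, there is a CI $C$ with $\delta(C)\le\delta$ and $\mathrm{opt}_{\rm DS}(C)>s$ such that every subinstance without a DS of size at most $s$ has $\Omega(s^{d(\delta)})$ examples.*

*Proof.* The complete $r$-uniform hypergraph on $m$ vertices has no hitting set of size $m-r$, but it has one after any edge is deleted. For $\delta\ge4$, use it for every $H_x$ in Lemma 10, with $\kappa=m-r$. This gives a no-instance in which each of the $m^{ab}\binom mr=\Omega(s^{d(\delta)})$ examples (N4) is indispensable.

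For $\delta\le3$ we have $d(\delta)=\delta$. Take $r=\delta$ and use the reduction of [15, 16]: $\emptyset$ is the only positive example, and the edges are the negative examples. The optimal size is the size of a smallest hitting set plus one. For $s=m-r+1$, every negative example is again indispensable. □

## 6. Decision Lists

The quadratic bound in Theorem 4 arises from copying many negative literals into many rules. We show that this cost is essentially unavoidable.

**Lemma 12.** *If every DL for $C_0$ has at least $R$ rules, then every DL for $\mathcal T(C_0,1,w,L)$ has size at least $\frac w2\min\{w,R\}$.*

*Proof.* Suppose that there is such a DL of size $S<\frac w2\min\{w,R\}$. In each rule that has positive literals on block features, designate one of them. Choose one feature from each block, uniformly and independently.

Two distinct features are both chosen with probability at most $1/w^2$. The probability that, in some rule, both the designated feature and another block feature are chosen is therefore at most $S/w^2<1/2$. By Markov's inequality, the probability that at least $R$ rules mention a chosen feature is at most $S/(wR)<1/2$.

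Fix a choice that avoids both events, and set all unchosen block features to 0. Each remaining rule has

- (i) no block literal, or
- (ii) exactly one block literal, which is positive, or
- (iii) at least one block literal, all of them negative.

Fewer than $R$ rules are of kind (iii).

For a context $\gamma$, consider the first remaining rule whose literals on context features are satisfied by $\gamma$. It exists because $\gamma$ is an example. Suppose that it is of kind (i) or (ii). Apply Lemma 5(3), with $A$ its positive block literals and $B$ the unchosen features. We get two examples of different classes for which this rule is the first to apply, a contradiction.

The rule is therefore of kind (iii). It applies to $\gamma$ itself and so has the class of $\gamma$. Hence the rules of kind (iii), with their block literals removed, form a DL for $C_0$ with fewer than $R$ rules, a contradiction. □

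**Theorem 13.** *For every $\varepsilon>0$ there are $\delta$ and $\beta>0$ such that, for infinitely many $s$, some CI $C$ with $\delta(C)\le\delta$ has the following property. Every subinstance with at most $2^{s^\beta}$ examples has a DL of size at most $s$, but $\mathrm{opt}_{\rm DL}(C)\ge s^{2-\varepsilon}$.*

*Proof.* Fix $h\ge2$ with $3/(h+1)<\varepsilon$, and let $n$ be large and even. Take $h$ groups of $n$ features. The contexts are the $n^h$ sets with one feature from each group.

Lists with at most $R$ rules realize at most $(2\cdot3^{hn})^R\le2^{2hnR}$ of the $2^{n^h}$ classifications of the contexts. Hence some classification $C_0$ requires at least $n^{h-1}/(2h)$ rules. Using one rule per context shows that $\mathrm{opt}_{\rm DL}(C_0)\le(h+1)n^h$.

Let $C=\mathcal T(C_0,1,n^h,n)$, so that $\delta(C)\le2h+10$. By Lemma 5, every subinstance with fewer than $2^n$ examples has a DL of size at most $s=n^h(2n+h+3)$. By Lemma 12,
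$$\mathrm{opt}_{\rm DL}(C)=\Omega(n^{2h-1})=\Omega\big(s^{2-3/(h+1)}\big).$$
Any positive $\beta<1/(h+1)$ now works. □

## 7. Decision Trees

For trees, the instances of Section 4.2 give a gap whose exponent grows with $\delta$. By Theorem 4, this cannot happen for lists or diagrams.

**Lemma 14.** *Every DT for $\mathcal T(C_0,k,w,L)$ has at least $\binom{w+k}{k+1}$ leaves.*

*Proof.* Fix a context and restrict the context features accordingly. We may assume that no path tests a feature twice. By Lemma 5(3), a node reached through at most $k$ 1-arcs and fewer than $w$ 0-arcs receives examples of both classes. It is therefore not a leaf.

Consider the binary strings that end in 1 and have exactly $k+1$ ones and fewer than $w$ zeros. Each describes a path from the root, and none is a prefix of another. Their number is $\sum_{z<w}\binom{z+k}{k}=\binom{w+k}{k+1}$. □

**Theorem 15.** *For every $\delta\ge12$ and $\varepsilon>0$ there is a $\beta>0$ such that, for infinitely many $s$, some CI $C$ with $\delta(C)\le\delta$ has the following property. Every subinstance with at most $2^{s^\beta}$ examples has a DT of size at most $s$, but $\mathrm{opt}_{\rm DT}(C)\ge s^{\lfloor\delta/6\rfloor-\varepsilon}$.*

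*Proof.* Let $k=\lfloor\delta/6\rfloor-1$, and fix $h\ge1$ with $(k+1)/(h+1)<\varepsilon$. Let $C_0$ consist of the negative example $\emptyset$, and let $C=\mathcal T(C_0,k,L^h,L)$ for large even $L$. Then $\delta(C)\le6k+4\le\delta$.

By Lemma 5, every subinstance with fewer than $2^L/k$ examples has a DT of size at most $s=L^h(L+1)+1$. Lemma 14 gives $\mathrm{opt}_{\rm DT}(C)=\Omega(s^{(k+1)h/(h+1)})$. Any positive $\beta<1/(h+1)$ works. □

## 8. Binary Decision Diagrams

Theorem 4 rules out a superconstant gap for BDDs, so we need a construction with an exact budget. We give the features geometrically decreasing weights and force the diagram one node at a time.

The diagrams that we force are as follows. Take features $z_0,z_1,z_2,z_3$ and $f_1,f_2,\dots$. For $j\ge1$, let $\rho_j$ be the feature $z_c$ with $c\in[3]$ and $c\equiv j\pmod3$. The diagram $D_i$ has the path of 0-arcs
$$f_i\to f_{i-1}\to\dots\to f_1\to z_0,$$
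starting at its source. The 1-arc of $f_j$ leads to the unique node testing $\rho_j$. Each $z$-node has its 0-arc to $t_0$ and its 1-arc to $t_1$. Thus $D_i$ outputs the value of $\rho_j$ for the largest $j\le i$ such that $f_j$ is present, and the value of $z_0$ if there is no such $j$.

**Lemma 16.** *A BDD that has exactly one node for each of the seven features of $D_3$, has no other inner nodes, and computes the same function as $D_3$ is equal to $D_3$.*

*Proof.* First consider a BDD with one node for each of $f,z,y$ that computes "if $f$ then $z$, else $y$", possibly with $y$ negated. Its source tests $f$. Otherwise, the two successors of the source would compute different functions, each depending on both remaining features. Both successors would then have to be the earlier of the two remaining nodes, which is impossible.

Now take the given BDD, some $i\in[3]$, and a feature $y$ of $D_{i-1}$. A suitable restriction to $f_i,\rho_i,y$ has the form just considered. Hence all other features of $D_i$ are reachable from $f_i$.

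The function computed at an inner node depends on the feature of that node, since otherwise the whole function would not. A node that computes $D_i$ therefore tests a feature of $D_i$. It also reaches $f_i$, so by acyclicity it is the node $f_i$. Its 1-successor computes $\rho_i$ and so is the node $\rho_i$, while its 0-successor computes $D_{i-1}$. Likewise, a node that computes $D_0$ is the node $z_0$, and only sinks compute constants. Starting at the source, this determines all arcs. □

Let $N\ge4$ and $q\ge2$. For each $\lambda=(\lambda_4,\dots,\lambda_N)\in[q]^{N-3}$, let $G_\lambda$ be a graph on a common set $U$ of $n$ vertices. Let $0\le\kappa<n$. We use the following weighted features:

- the seven *base features* of $D_3$, each of weight $n2^{N-3}$;
- *selectors* $x_{i,c}$ for $4\le i\le N$ and $c\in[q]$, each of weight $n2^{N-3}$;
- for $4\le i\le N$, one feature of weight $n2^{N-i}$ for each prefix $(\lambda_4,\dots,\lambda_i)$;
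- the vertices in $U$, each of weight 1.

Once $\lambda$ is fixed, $f_i$ for $i\ge4$ denotes the feature of its prefix $(\lambda_4,\dots,\lambda_i)$, and
$$X(j,k)=\{x_{h,\lambda_h}: j<h\le k,\ h\ge4\}.$$
The examples are the following, for all $\lambda$ and $4\le i\le N$:

- (B0) all sets of base features, classified by $D_3$;
- (B1) the positive examples $\{f_1,z_0,x_{i,c},x_{i,c'}\}$ for $c\ne c'$;
- (B2) the positive examples $\{f_j,f_i,z_0,\rho_i\}\cup X(j,i)$ for $j\in\{i-2,i-1\}$;
- (B3) the negative examples $\{f_j,f_k,f_i,\rho_j\}\cup X(j,k)$ for $1\le j<k\le\min\{i,j+2\}$ with $\rho_j\ne\rho_i$;
- (B4) the negative example $\{f_2,f_i,z_0\}$;
- (B5) the negative examples $\{f_N,\rho_N,u,v\}$ for the edges $uv$ of $G_\lambda$.

The *weight* of a BDD is the sum, over its inner nodes, of the weights of the tested features. Our budget is
$$\omega=\big(7+(N-3)(q-1)\big)\,n2^{N-3}+\sum_{i=4}^N n2^{N-i}+\kappa.$$

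**Lemma 17.** *These examples have a BDD of weight at most $\omega$ if and only if some $G_\lambda$ has a vertex cover of size at most $\kappa$.*

*Proof.* Suppose that $G_\lambda$ has such a cover. Our diagram first tests all $x_{i,c}$ with $c\ne\lambda_i$, with 1-arcs to the node $z_0$. It then tests the vertices of the cover, with 1-arcs to $t_0$. If all these features are absent, it continues as $D_N$ for $\lambda$. Its weight is at most $\omega$.

Examples (B0) and (B1) are clearly classified correctly. An example (B4) ends at an absent feature $\rho_2$ or $\rho_i$. An example (B5) either meets the cover or belongs to another index and ends at the absent feature $z_0$.

Consider an example (B2) or (B3) belonging to an index $\lambda'$, where we put $k=i$ for (B2). Its value at $z_0$ equals its class. Let $h$ be the first position at which $\lambda'$ differs from $\lambda$, with $h=\infty$ if there is none.

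- If $h\le j$, none of its $f$-features is tested, and it reaches $z_0$.
- If $j<h\le k$, a selector sends it to $z_0$.
- If $h>k$, it reaches $\rho_k$ or $\rho_i$. This feature is present in (B2) and absent in (B3).

In all cases the output is correct.

For the converse, let $M$ be a BDD for the examples of weight at most $\omega$. We will use that
$$\sum_{h=i+1}^N n2^{N-h}+\kappa<n2^{N-i}\qquad(3\le i\le N).\tag{1}$$

By (B0), all base features occur in $M$. Since $\{f_1,z_0\}$ is negative, (B1) forces at least $q-1$ selectors to occur for each $i$. By (1), there is no room for a further node of this weight. Thus each base feature occurs exactly once, and for each $i$ exactly one selector $x_{i,\lambda_i}$ does not occur. This defines $\lambda$. From now on we consider only the examples for this $\lambda$, whose selectors $M$ ignores.

Let $M_i$ be obtained from $M$ by setting to 0 all features except the base features and $f_4,\dots,f_i$. We show by induction that $M_i=D_i$ and that each feature of $D_i$ occurs exactly once in $M$. For $i=3$ this follows from Lemma 16.

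Let $i\ge4$. By (1), the weight not yet accounted for is less than twice that of $f_i$. Hence $M_i$ consists of the nodes of $D_{i-1}$ and at most one further node $v$, which tests $f_i$.

The diagram $D_{i-1}$ misclassifies the four examples (B2) and (B3) with $k=i$ and $j\in\{i-2,i-1\}$. So $v$ exists, and all four examples reach it in $M_i$. Their paths in $D_{i-1}$ therefore all contain the 0-successor of $v$. These four paths are
$$f_{i-1},\rho_{i-1},t_c\qquad\text{and}\qquad f_{i-1},f_{i-2},\rho_{i-2},t_c\qquad(c=0,1).$$
Their only common node is the source $f_{i-1}$, which must thus be the 0-successor of $v$. An arc into $v$ would give an arc into the source of $D_{i-1}$. Hence $v$ is the source of $M_i$, and all arcs leaving other nodes are as in $D_{i-1}$.

It remains to identify the 1-successor of $v$. Starting from it, $D_{i-1}$ must correctly classify all examples (B2)–(B4) for this $i$. This excludes

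- the sinks, since both classes occur;
- the nodes $z_0$ and $f_1$, by (B4);
- the nodes $\rho_{i-1}$ and $\rho_{i-2}$, by (B3) with $k=i$;
- each node $f_h$ with $\rho_h\ne\rho_i$, by (B3) with $(j,k)=(h,h+1)$;
- each node $f_h$ with $\rho_h=\rho_i$ and $2\le h<i$, by (B3) with $(j,k)=(h-1,h+1)$.

Only $\rho_i$ remains, so $M_i=D_i$. This completes the induction.

The nodes found so far leave weight at most $\kappa$. If neither endpoint of an edge $uv$ of $G_\lambda$ occurred in $M$, then $M$ would classify the corresponding example (B5) as $D_N(\{f_N,\rho_N\})=1$. So the vertices occurring in $M$ form a vertex cover of size at most $\kappa$. □

To remove the weights, replace each feature by as many copies as its weight. Replace each example by all sets obtained by choosing one copy of each of its features. Call the resulting CI $C$.

**Lemma 18.** *We have $\delta(C)\le14$, and $C$ can be constructed in time polynomial in $n$ and $q^N$. For $s=\omega+2$, we have $\mathrm{opt}_{\rm BDD}(C)\le s$ if and only if some $G_\lambda$ has a vertex cover of size at most $\kappa$.*

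*Proof.* Every example has at most seven features, which gives the first two claims.

Given a BDD of weight at most $\omega$, replace each node by a chain that computes the disjunction of the copies of its feature. This gives a BDD for $C$ with at most $\omega$ inner nodes.

Conversely, given such a BDD, keep for each feature a copy that occurs least often, and set the other copies to 0. The result is a BDD of weight at most $\omega$ for the original examples. Lemma 17 completes the proof. □

**Theorem 19.** *For infinitely many $s$, there is a CI $C$ with $\delta(C)\le14$ and $\mathrm{opt}_{\rm BDD}(C)>s$ such that every subinstance without a BDD of size at most $s$ has $s^{\Omega(\log s)}$ examples.*

*Proof.* Let every $G_\lambda$ be a single edge, and take $n=2$, $\kappa=0$, and $q=2^{N-3}$. Lemma 18 gives a no-instance with $s=2^{\Theta(N)}$. Deleting all copies of the example (B5) for one $\lambda$ amounts to deleting the edge of $G_\lambda$, and so yields a yes-instance. A subinstance that is still a no-instance therefore has at least $q^{N-3}=2^{(N-3)^2}$ examples. □

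## 9. Completing the Kernelization Landscape

So far, our lower bounds concern subsets of the examples. We now extend them to algorithms that may rewrite the data arbitrarily.

A *composition of degree $d$* into a parameterized problem is a polynomial-time algorithm of the following kind, for some NP-hard language. It maps $t$ strings of length at most $\ell$ to one instance with parameter at most $t^{1/d+o(1)}\ell^{O(1)}$. This instance is a yes-instance if and only if at least one of the strings is in the language. We use two known results.

**Proposition 20** ([3]; see also [4, Section 2]). *Unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, a problem with a composition of degree $d$ has no compression of size $O(s^{d-\varepsilon})$ for any $\varepsilon>0$, where $s$ is the parameter. For every $r\ge2$, Hitting Set on $r$-uniform hypergraphs, parameterized by the number of vertices, has a composition of degree $r$.*

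**Proposition 21** ([5]). *Given a 5-uniform hypergraph and an integer $\kappa\ge1$, it is NP-hard to distinguish the case that some hitting set has size at most $\kappa$ from the case that every hitting set has size greater than $3\kappa$.*

**Theorem 22.** *Let $\delta\ge2$ and $\varepsilon>0$. Unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, DS-MMS on CIs with $\delta(C)\le\delta$ has no compression of size $O(s^{d(\delta)-\varepsilon})$.*

*Proof.* For $\delta\in\{2,3\}$, combine Proposition 20 with the Hitting Set reduction recalled in the proof of Theorem 11.

For $\delta\ge4$, take $a,b,r$ as in Section 5.2, and let $d=ab+r=d(\delta)$. Given $t$ strings, let $g=\lceil t^{1/d}\rceil$. After repeating strings, divide them into $g^{ab}$ groups of $g^r$ strings each.

By Proposition 20, each group can be turned into an $r$-uniform Hitting Set instance with $g^{1+o(1)}\ell^{O(1)}$ vertices. Add disjoint edges to make the budgets equal, and isolated vertices to make the vertex sets equal.

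Now apply Lemma 10 with $g\le m\le g^{1+o(1)}\ell^{O(1)}$, repeating instances to fill all $m^{ab}$ positions. Since $s=O(m)$, this is a composition of degree $d$. □

**Theorem 23.** *Unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, there is no compression of size polynomial in $s$ for BDD-MMS on CIs with $\delta(C)\le14$, or for DL-MMS or DT-MMS on CIs with $\delta(C)\le19$.*

*Proof.* In each case we give a composition with $s\le t^{o(1)}\ell^{O(1)}$. It has every degree $d$, so Proposition 20 applies.

*Diagrams.* Take $t\ge2$ instances of Vertex Cover, padded to have the same number $n$ of vertices and the same budget $\kappa<n$. Apply Lemma 18 with $N-3=\lceil\sqrt{\log_2t}\,\rceil$ and $q=2^{N-3}$, repeating instances as necessary. Then $q^{N-3}\ge t$, $q^N=t^{O(1)}$, and $s=t^{o(1)}n$.

*Lists and trees.* We first need explicit contexts. Let $n$ be a power of two, and take two groups of $n$ features, each indexed by $\{0,1\}^{\log_2n}$. A context of $C_0$ has one feature from each group, and its class is the inner product of the two indices modulo 2. We view the contexts as the entries of an $n\times n$ matrix.

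The corresponding sign matrix has operator norm $\sqrt n$. A monochromatic rectangle therefore has at most $n$ entries, and hence at most $\sqrt n$ rows or at most $\sqrt n$ columns.

Go through the rules of a DL for $C_0$, maintaining a rectangle of contexts to which no rule has applied so far. Within it, the next rule applies to a monochromatic rectangle. We can avoid that rectangle by deleting at most $\sqrt n$ rows or columns. No context may remain at the end, so the DL has at least $\sqrt n$ rules.

Now map the $t$ strings to instances $(H_i,\kappa_i)$ of Proposition 21, and let $\kappa^*=\max_i\kappa_i$. Choose the least even $L\ge2$ with $2^L\ge t$, and the least power of two $n$ with $\sqrt n\ge50(L+\kappa^*)$. Put
$$C_1=\mathcal T(C_0,1,n^2,L),\qquad s_0=n^2(2L+5),\qquad Z=s_0+2\kappa^*,\qquad s=3Z.$$
Then $s$ is polynomial in $\ell+\log t$. By Lemma 5(1), every $M_\lambda$ has a DL and a DT of size at most $s_0$. By Lemmas 12 and 14, every DL or DT for $C_1$ has size at least $n^{5/2}/2>s$.

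Replace $H_i$ by $\lceil Z/\kappa_i\rceil$ disjoint copies of itself. Its smallest hitting set then has size at most $Z+\kappa^*$ in the yes-case and more than $3Z$ in the no-case. Assign these hypergraphs to the leaves so that each is used, and let $H_\lambda$ be the one at $\lambda$. Their vertices are new features.

An example $e$ of $C_1$ is misclassified by at most one $M_\lambda$, and if so it is negative. Replace each such $e$ by the negative examples $e\cup I$, for all edges $I$ of $H_\lambda$. In the resulting CI $C$, positive examples have at most 7 features and negative examples at most 12. Hence $\delta(C)\le19$, and $C$ can be built in polynomial time.

Suppose that some $H_\lambda$ has a hitting set of size at most $Z+\kappa^*$. Output 0 if one of its vertices is present, and follow $M_\lambda$ otherwise. This gives a DL and a DT for $C$ of size at most $2(Z+\kappa^*)+s_0=s$.

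Conversely, let $M$ be a DL or DT for $C$ of size at most $s$. If all inputs were no-instances, every $H_\lambda$ would have an edge $I$ disjoint from $F(M)$. Then $M(e)=M(e\cup I)=0$ for every replaced example $e$. Setting the new features to 0 would give a model for $C_1$ of size at most $s$, a contradiction. □

## 10. Conclusion

Four model types that share one fixed-parameter framework differ sharply under data reduction. Assuming $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$, decision sets are the only one of the four with a polynomial kernel for every fixed $\delta$, and the optimal exponent for $\delta\ge2$ is $\lfloor\delta^2/4\rfloor+1$. For the other three types, polynomially many examples give the approximate guarantees of Table 1.

We have not optimized the constants 14 and 19, and the smallest values of $\delta$ at which polynomial kernels disappear remain open. For BDDs, we do not know whether the factor $\delta+2$ can be replaced by $1+\varepsilon$. Finally, our lower bounds concern single models. Theorem 4 shows that a majority vote can avoid the large gaps for lists and trees, but it does not decide whether learning a smallest ensemble has a polynomial kernel.
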